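# Anchors from Exchangeability: When Multi-Source-Free Domain Adaptation Is Solvable on Subspace Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source-free domain adaptation (MSFDA) asks for a target predictor given only pre-trained source models and unlabeled target data. Existing guarantees typically assume that the target is close to a source or is a mixture of sources, or that confident pseudo labels are correct. We determine when MSFDA is solvable in a model where all of these can fail. The domains are drawn i.i.d. from an arbitrary meta distribution and share a labeler $g(W\mathbf x)$. Each domain has a density on a linear subspace on which $W$ is onto, and each source model is exact on its subspace and ignores the orthogonal directions.

For Lipschitz or semialgebraic $g$, we prove that MSFDA is solvable **if and only if $g$ has no contracting linear symmetry**. In the solvable case, for fixed $g$, polynomially many sources let a computationally unrestricted learner recover the target labels exactly with high probability. No rule that treats each test point separately can do so.

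Two further results allow inexact sources. For bounded linear models in $\mathbb R^p$, trained within the span of their inputs and with root-mean-square error $\sigma$ there, the minimax risk with $n$ sources is $\Theta(\min\{1,\,p/n+\sigma\sqrt p\})$. A self-training loop tuned to $\sigma$ attains it. For Lipschitz labelers and networks that are uniformly accurate on their subspaces and ignore the other directions, we give a label-free rule for selecting a source.

## 1 Introduction

Unsupervised domain adaptation transfers knowledge from labeled source domains to an unlabeled target domain. When the source data cannot be shared, the target receives only trained models. Practical methods for this setting weight the source models, use them to pseudo-label the target data, and retrain [1, 7, 14].

Dong, Fang, Liu, Sun and Liu [7] asked whether this problem is solvable and why several sources help. They proposed to draw the sources and the target from one meta distribution, and to learn from *anchors*, the points on which some source is confident. Their bound needs two more assumptions: sources close to the target in total variation occur with positive probability, and the most confident source labels each anchor correctly. The second assumption removes the central difficulty, which is to decide without labels which source to believe.

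We show that the meta distribution itself can supply this information. Consider linear labels in $\mathbb R^3$, with $\mathbf x=(1,-1,1)$ and $\mathbf x'=(-1,1,1)$.

| True labeler | Data set whose minimum-norm fit is $e_1$ | Data set whose minimum-norm fit is $e_2$ | Label of $\mathbf x$ |
|---|---|---|---|
| $(1,1,1)$ | $\{e_1,\mathbf x\}$ | $\{e_2,\mathbf x'\}$ | $+1$ |
| $(1,1,-1)$ | $\{e_1,\mathbf x'\}$ | $\{e_2,\mathbf x\}$ | $-1$ |

Both worlds produce the same source models, and these models contradict each other at $\mathbf x$ with equal confidence. However, a target holding $\{e_1,\mathbf x\}$ can see that only $e_1$ lies in the span of its inputs. In general, the model that the target *would have trained with labels* is exchangeable with the source models, and it must also be trainable from the target inputs. We determine when these two constraints identify it.

Our contributions are as follows:

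• **A characterization of solvability.** Suppose that the domains lie on subspaces, share a labeler $g(W\mathbf x)$ with $W$ onto on each subspace, and provide exact models that ignore unseen directions. For Lipschitz or semialgebraic $g$, either polynomially many sources give exact recovery, or no number of sources gives vanishing error. The symmetry group of $g$ decides which (Theorem 1). This covers ReLU networks of any depth, with soft or hard outputs.

• **The need for a target sample.** In the same model, every rule that predicts from the source models and the test point alone has error bounded away from zero. This includes ensembling, data-free merging and following the most confident source.

• **The minimax rate for bounded linear models.** A loop that alternates source reweighting with retraining on pseudo labels attains the optimal risk $\Theta(\min\{1,p/n+\sigma\sqrt p\})$. With source data the risk is $O(1/n+\sigma^2)$, so the price of being source-free grows with the dimension (Theorem 2).

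• **A guarantee for inexact networks.** For a Lipschitz labeler and uniformly $\epsilon$-accurate networks on subspace domains, a label-free rule selects a source with target error $O(\epsilon^{1/3})$ as $n\to\infty$ (Theorem 3).

Our structural assumptions replace the two additional assumptions of [7] and are not implied by them. They allow the target to be mutually singular with every source.

## 2 Related Work

**Multi-Source-Free Domain Adaptation.** The guarantees of Mansour *et al.* [15], Ahmed *et al.* [1] and Zemer *et al.* [24] concern mixture targets and use source densities or estimates of them. Shen *et al.* [19] give bounds that contain the bias of the pseudo labels. Tian [20] transfers specially computed summary statistics between single-index models. We take the meta assumption and the solvability question from [7]. We know of no earlier necessary and sufficient condition for solvability under that assumption.

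**Self-Training.** Wei *et al.* [21] analyze self-training under an expansion condition, and Wu *et al.* [22] study denoising and forgetting in iterated linear self-training. Subspace-supported data model distribution shift in Kumar *et al.* [12]. Evron *et al.* [8] relate continual linear regression to the projection methods of Kaczmarz and von Neumann, which we also use.

**Model Merging.** RegMean [10] uses source Gram matrices, and Hameed *et al.* [9] estimate these from the weights. AdaMerging [23] minimizes entropy on unlabeled data. Cheng *et al.* [5] treat fine-tuned weights as substitutes for the training inputs, and our linear method starts from a solution of equations of their type. Our lower bound shows that such a data-free solution cannot suffice in general.

**Proof Ideas from Elsewhere.** Trusting only what lies in the span of past observations is familiar from KWIK learning [13]. Our uniqueness argument resembles the non-clashing condition in machine teaching [11]. The leave-one-out leverage bound is standard [16], and Lemma 3 is a real form of a standard torus criterion for algebraic monoids [18].

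## 3 Problem Setting

Inputs lie in $\mathbb R^p$. The labeler is $f(\mathbf x)=g(W\mathbf x)$, where $W\in\mathbb R^{k\times p}$, $k\ge1$, and the *link* $g:\mathbb R^k\to\mathbb R^K$ is measurable. Its values may be logits, class probabilities or one-hot labels.

A vector $v$ is an *invariant direction* of a function $h$ if, for every $s\in\mathbb R$, $h(\cdot+sv)=h$ almost everywhere (a.e.). We always assume that $g$ has no nonzero invariant direction. Any $g$ that is not a.e. constant can be put in this form by reducing $k$.

A learner receives source predictors $h^1,\dots,h^n$, as functions, and $m\ge p$ unlabeled i.i.d. target points. It is not given $g$, $W$ or the meta distribution. The target risk of its output is
$$\mathcal L_t(h)=\mathbb E_{\mathbf x\sim P^t_X}\min\{1,\|h(\mathbf x)-f(\mathbf x)\|\}.$$

The orthogonal projection onto a subspace $V$ is $\Pi_V$. We write $\Pi_i$ and $\Pi_t$ for the projections of source $i$ and of the target. For $B\in\mathbb R^{k\times p}$ of rank $k$, put $B^+=B^\top(BB^\top)^{-1}$. Then $P_B=B^+B$ is the projection onto the row space of $B$.

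## 4 Theoretical Analysis

**Assumption 1 (Meta Assumption [7].)** *The source domains and the target domain are i.i.d. draws from a meta distribution $\mathcal P$.*

**Assumption 2 (Subspace Domains.)** *The input distribution of each domain has a density on a linear subspace $V\subseteq\mathbb R^p$ with $WV=\mathbb R^k$.*

**Assumption 3 (Exact Source Predictors.)** *For each source, $h^i=f\circ\Pi_i$ a.e.*

Assumption 2 says that all $k$ latent features vary in every domain. If $W$ has rank $k$, almost every subspace of dimension at least $k$ qualifies. If the law of $V$ has no atoms and $\dim V$ is fixed, the target is almost surely singular to every mixture of the sources.

Assumption 3 holds for any network that agrees with $f$ a.e. on $V_i$ and whose first-layer weight vectors lie in $V_i$. The latter is automatic for an exact fit of least first-layer Frobenius norm, because projecting these vectors onto $V_i$ changes no prediction on $V_i$. The sources need not share an architecture.

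Call $g$ **solvable** if some learner has $\mathbb E\,\mathcal L_t\to0$ as $n\to\infty$, for all $p,W,\mathcal P$ satisfying Assumptions 1–3. Define the *symmetry group*
$$G=\{\gamma\in GL_k(\mathbb R):\ g\circ\gamma=g\ \text{a.e.}\}.$$
A **contraction** is a matrix $\gamma\ne I$ that is diagonalizable with all eigenvalues in $(0,1]$.

**Theorem 1** *Let $g$ be Lipschitz or semialgebraic. Then $g$ is solvable if and only if $G$ contains no contraction. More precisely, the following hold under Assumptions 1–3.*

*(a) Suppose that $G$ contains no contraction. There are $C,D$ depending only on $g$ such that, for all $p,W,\mathcal P$ and $n\ge2$, Algorithm 1 has $\mathcal L_t=0$ with probability at least*
$$1-C\,\frac{p^D+p\log n}{n}.\tag{1}$$
*One can take $D=2$ if $G$ is compact, which is the case for every Lipschitz $g$. If $G$ is finite, the failure probability is at most $C_0\big(p^2+kp\log(n|G|)\big)/n$ for an absolute constant $C_0$.*

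*(b) Suppose that $G$ contains a contraction and $p\ge2k$. There are $c(g)>0$ and two instances $(W,\mathcal P)$ such that, for all $n$ and $m$, every learner has $\mathbb E\,\mathcal L_t\ge c(g)$ on one of them.*

*(c) Whatever $G$ is, let $p\ge3k$. There is $c'(g)>0$ such that, for all $n$, every rule whose prediction at $\mathbf x$ depends only on $(h^1,\dots,h^n,\mathbf x)$ has $\mathbb E\,\mathcal L_t\ge c'(g)$ on some instance.*

The lower bounds hold even if $g$ is known. Part (a) is information-theoretic: it uses exact predictors and unrestricted computation.

For linear models we can remove both idealizations. Replace Assumptions 2 and 3 by the following.

**Assumption 4 (Inexact Linear Models.)** *A domain is a pair $(X,w)$. Here $X$ is a finite list of inputs of norm at most $1$, and $w\in V=\operatorname{span}X$, with $\|w\|\le1$, is the linear model trained on $X$ with labels. There is a fixed $\theta$ with $\|\theta\|\le1$ and $\mathbb E\|w-\Pi_V\theta\|^2\le\sigma^2$.*

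Gradient descent started at zero always gives $w\in V$. The number $\sigma$ accounts for label noise, incomplete training and differences between the domains' labelers. Minimum-norm interpolation of a common linear labeler has $\sigma=0$.

The learner sees $w_1,\dots,w_n$ and $X_t$, and predicts a value $\hat y(\mathbf x)$ at each target input. Its loss is the average of $(\hat y(\mathbf x)-\langle w_t,\mathbf x\rangle)^2$ over $X_t$. Let $\mathcal R(n,p,\sigma)$ be the minimax expected loss under Assumptions 1 and 4.

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $p\ge3$, $n\ge1$ and $\sigma\ge0$,*
$$c\min\Big\{1,\frac pn+\sigma\sqrt p\Big\}\ \le\ \mathcal R(n,p,\sigma)\ \le\ \min\Big\{1,\frac{3p}n+15\sigma\sqrt p\Big\}.\tag{2}$$
*Whenever the upper bound is below $1$, Algorithm 2 tuned to $\sigma$ attains it. If $\sigma=0$, its iterates converge to $w_t$ with probability at least $1-p/(n+1)$. A learner that also sees the source inputs can achieve expected loss $2/n+4\sigma^2$.*

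Our last result treats inexact nonlinear networks. It needs neither the form $g(W\mathbf x)$ nor a rank condition. Let $\mathbb B$ be the unit ball of $\mathbb R^p$.

**Theorem 3** *Let $f:\mathbb B\to\mathbb R^K$ be $1$-Lipschitz and let $0\le\epsilon\le1$. Suppose that each domain, including the target, comes with subspaces $U\subseteq V$ and a predictor $h=h\circ\Pi_U$ satisfying $\|h-f\|\le\epsilon$ on $V\cap\mathbb B$. Given only the pairs $(h^i,U_i)$ and $V_t$, rule (4) selects a source $\hat\imath$ with*
$$\sup_{V_t\cap\mathbb B}\|h^{\hat\imath}-f\|\le21(\Delta_n+4\epsilon)^{1/3},\qquad\Delta_n=\min_{i\le n}\|\Pi_{U_i}-\Pi_{U_t}\|_{\rm op}.$$
*Under Assumption 1, $\Delta_n\to0$ almost surely.*

For a network, $U$ is the row space of the first layer, which may be much smaller than $V$. We claim no polynomial rate for $\Delta_n$.

**Summary of Theoretical Analysis:** In these models, many sources help because they reveal constraints that the target's own supervised model must satisfy. The target inputs then single out that model. Under the hypotheses of Theorem 1, a contracting symmetry is the only obstruction. Theorem 2 quantifies the cost of source errors for linear models, and Theorem 3 shows that identification is stable for Lipschitz labelers.

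## 5 The Proposed Methods

### 5.1 Certified Anchor Search

Put $A_i=W\Pi_i$, so that $h^i=g\circ A_i$ a.e. The columns of $A_i^+$ lie in $V_i$, and hence
$$WA_i^+=A_iA_i^+=I.\tag{3}$$
Thus each source is correct on the row space of its own first layer. The algorithm looks for the corresponding subspace of the target. It uses a group $Z\supseteq G$ that is defined by polynomial equations and contains no contraction (Lemma 3).

**Algorithm 1.**

1. Read off $g$, up to a linear change of coordinates, from $h^1$. For $2\le i\le n$, find a rank-$k$ matrix $B_i$ with $h^i=g\circ B_i$ a.e.
2. For $F\in\{G,Z\}$, let $\mathcal W_F=\{W':W'B_i^+\in F\text{ for }2\le i\le n\}$. Choose $\widehat W\in\mathcal W_G$ using the sources only.
3. Call a rank-$k$ matrix $B$ an *anchor* if $W'B^+\in Z$ for every $W'\in\mathcal W_Z$.
4. Find $W'\in\mathcal W_Z$ such that $B=W'\Pi_t$ is an anchor, and return $\mathbf x\mapsto g(\widehat WP_B\mathbf x)$. If there is no such $W'$, return $h^1$.

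### 5.2 Reweighting and Retraining

Let $H\in\mathbb R^{p\times n}$ have columns $w_1,\dots,w_n$. Put $S=HH^\top$, $\lambda=(n+1)\sigma^2$ and $R=S(S+\lambda I)^{-1}$.

**Algorithm 2.**

1. Set $v_0=\Pi_t(S+\lambda I)^{-1}\sum_i\|w_i\|^2w_i$.
2. Repeat $v_{j+1}=\Pi_tRv_j$ for $r=\lceil1/(\sigma\sqrt p)\rceil$ rounds, and return $v_r$.

If $\sigma=0$, use the pseudoinverse and let $r\to\infty$.

The vector $Rv$ is the ridge approximation of $v$ by a signed combination of the source models. The vector $\Pi_tv$ is the minimum-norm fit to the soft pseudo labels that $v$ assigns to $X_t$. Each round therefore reweights the sources and retrains on the target.

### 5.3 Label-Free Source Selection

Let $\alpha_j=\|(I-\Pi_t)\Pi_{U_j}\|_{\rm op}$. We prefer a source whose first layer nearly lies in $V_t$ and which agrees with every other such source on that source's own subspace:
$$\hat\imath\in\arg\min_i s(i),\qquad s(i)=\max\Big\{\alpha_i,\ \max_{j\le n}\Big(\sup_{U_j\cap\mathbb B}\|h^i-h^j\|-\alpha_j\Big)\Big\}.\tag{4}$$

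## 6 Examples

The following consequences hold under Assumptions 1–3.

**Soft outputs.** Every feedforward network with Lipschitz activations is solvable, with $D=2$. Suppose that $g$ gives the logits of a ReLU network with $u$ hidden units. Its Jacobians on its linear regions have at most $K2^u$ distinct rows. These rows span $\mathbb R^k$, since $g$ has no invariant direction, and $G$ permutes them. Hence $|G|\le(K2^u)^k$, and $\widetilde O((p^2+k^2pu)/\delta)$ sources give exact recovery with probability $1-\delta$.

**Hard outputs without biases.** The predicted class of a bias-free ReLU network is invariant under $z\mapsto z/2$. Every such classifier that is not a.e. constant is therefore unsolvable, although its logits are solvable.

**Other hard outputs.** The halfspace $\mathbb 1\{z>b\}$ is solvable exactly when $b\ne0$. The classifier $\mathbb 1\{z_1z_2>1\}$ has a noncompact symmetry group. It is nevertheless solvable, because all its symmetries have determinant $\pm1$.

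## 7 Conclusion and Future Work

For exchangeable subspace domains with exact sources and a Lipschitz or semialgebraic link, the solvability of MSFDA is decided by the symmetries of the link. For bounded linear models, reweighting and retraining is minimax optimal, including when the sources are inexact. It remains open to obtain polynomial rates and efficient algorithms for inexact deep networks, and to treat domains on curved manifolds.

# A Supplementary Material

## A.1 Auxiliary Lemmas

**Lemma 1** *If $L_1,\dots,L_n$ are i.i.d. random subspaces of an $N$-dimensional space, then $\Pr(L_n\not\subseteq L_1+\dots+L_{n-1})\le N/n$.*

*Proof.* From each $L_j$ that is not contained in the sum of the others, pick a vector outside that sum. These vectors are linearly independent, so there are at most $N$ such indices. Each index is equally likely to be one of them. ∎

**Lemma 2** *Let $A,B\in\mathbb R^{k\times p}$ have rank $k$. The invariant directions of $g\circ A$ form $\ker A$. If $g\circ A=g\circ B$ a.e., then $B=\gamma A$ for some $\gamma\in G$.*

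*Proof.* Since $A$ is onto, a set is null exactly when its preimage under $A$ is null. So $v$ is invariant for $g\circ A$ exactly when $Av$ is invariant for $g$, that is, when $Av=0$. If $g\circ A=g\circ B$ a.e., the two kernels coincide, so $B=\gamma A$ with $\gamma$ invertible. The same fact about null sets gives $g\circ\gamma=g$ a.e. ∎

**Lemma 3** *If $g$ is Lipschitz, then $G$ is compact. If $g$ is Lipschitz or semialgebraic, then $G$ is semialgebraic. If in addition $G$ has no contraction, there is a group $Z$ with $G\subseteq Z\subseteq GL_k(\mathbb R)$ that has no contraction and is the common zero set in $\mathbb R^{k\times k}$ of finitely many polynomials. For compact $G$, one can take $Z$ conjugate to $O(k)$.*

*Proof.* **Step 1.** For Lipschitz $g$, put
$$\nu(v)=\sup_{z,\ s\ne0}\|g(z+sv)-g(z)\|/|s|.$$
This is a norm, because $g$ has no invariant direction. By continuity of $g$, the group $G$ is a closed subgroup of the isometry group of $\nu$, so it is compact.

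Every compact subgroup of $GL_k(\mathbb R)$ is real algebraic [17, Ch. 3] and preserves an inner product. The orthogonal group of that inner product serves as $Z$.

**Step 2.** For semialgebraic $g$, we have $\gamma\in G$ exactly when $\gamma$ is invertible and $\{z:g(\gamma z)\ne g(z)\}$ has empty interior. Hence $G$ is semialgebraic by the Tarski–Seidenberg theorem.

Let $\mathbf G$ be the Zariski closure of $G$ in $GL_k(\mathbb C)$. It is an algebraic group defined over $\mathbb R$. Put $Z=\mathbf G(\mathbb R)$. A semialgebraic set has the same dimension as its Zariski closure and has finitely many components [3, Ch. 2]. So $G$ is an open subgroup of finite index in $Z$. A positive power of a contraction is a contraction, and therefore $Z$ has none.

It remains to show that $\mathbf G$ is Zariski closed in $\mathbb C^{k\times k}$. For this it suffices that the closure of the identity component $\mathbf G^0$ contain no singular matrix.

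**Step 3.** We use the following standard facts [4, §§10, 11, 18].

- $\mathbf G^0$ has a maximal torus $\mathbf T$ defined over $\mathbb R$, and $\mathbf T$ lies in a Borel subgroup $\mathbf B$.
- In a suitable complex basis, $\mathbf B$ is upper triangular. It is the product of $\mathbf T$ and a unipotent group.
- The variety $\mathbf G^0/\mathbf B$ is complete. Consequently $\mathbf G^0Y$ is closed whenever $Y\subseteq\mathbb C^{k\times k}$ is closed and $\mathbf BY=Y$.

Let $\chi_1,\dots,\chi_k$ be the characters of $\mathbf T$ given by the diagonal entries. Suppose that a cocharacter $\mu$ of $\mathbf T$ has all $\langle\chi_j,\mu\rangle\ge0$, not all zero. Then $\tau=\mu(1/2)$ has eigenvalues in $(0,1]$ and determinant below $1$. The same is true of its complex conjugate $\bar\tau\in\mathbf T$. These two matrices are diagonalizable and commute, so $\tau\bar\tau$ is a real contraction in $Z$. This contradicts Step 2.

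**Step 4.** Stiemke's alternative says that, for finitely many rational vectors, either some rational functional is nonnegative on all of them and positive on one, or a combination with strictly positive rational coefficients vanishes. By Step 3 there are positive integers $m_j$ with $\prod_j\chi_j^{m_j}=1$.

Thus $\prod_jb_{jj}^{m_j}=1$ for every $b\in\mathbf B$, and hence for every $b$ in the closure $\overline{\mathbf B}\subseteq\mathbb C^{k\times k}$. These triangular matrices are invertible. The closed set $\mathbf G^0\overline{\mathbf B}$ contains $\mathbf G^0$ and has no singular element, as required. ∎

## A.2 Proof for Theorem 1

**Step 1 (reading off the link).** The target sample spans $V_t$ almost surely, so the learner knows $\Pi_t$. By Lemma 2, $h^1$ determines $k$ and the row space of $A_1$. Let the columns of $J$ be an orthonormal basis of that space, and put $\beta=A_1J$. Then $h^1=(g\circ\beta)\circ J^\top$ a.e., so the learner knows $g\circ\beta$ a.e.

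The pair $(g\circ\beta,\beta^{-1}W)$ describes the same labeler and has symmetry group $\beta^{-1}G\beta$. Conjugation preserves contractions, compactness, cardinality, and the number and degrees of defining polynomials. We condition on the first source and rename this pair $(g,W)$. The other $n-1$ sources and the target remain i.i.d.

By Lemma 2, $B_i=\gamma_iA_i$ with $\gamma_i\in G$, and hence $B_i^+=A_i^+\gamma_i^{-1}$. For $F\in\{G,Z\}$ this gives
$$\mathcal W_F=\{W':W'A_i^+\in F\text{ for }2\le i\le n\}.$$
By (3), both sets contain $W$.

**Step 2.** We claim that $A_t=W\Pi_t$ is an anchor with probability at least $1-N/n$. Here $N=\binom{kp+D}{D}$, and $D$ bounds the degrees of the polynomials $\varphi$ that define $Z$.

For each domain $j$, let $L_j$ be the span of the polynomials $W'\mapsto\varphi(W'A_j^+)$. These are i.i.d. subspaces of a space of dimension $N$. If $L_t\subseteq L_2+\dots+L_n$, every polynomial in $L_t$ vanishes on $\mathcal W_Z$, so $A_t$ is an anchor. Lemma 1 proves the claim.

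If $G$ is compact, choose coordinates in which $Z=O(k)$. By (3), the condition $W'A_j^+\in Z$ becomes
$$(A_j^+)^\top(W'^\top W'-W^\top W)A_j^+=0.$$
These are linear equations in one symmetric $p\times p$ matrix, so we may take $N=p(p+1)/2$.

**Step 3.** We claim that if $A_t$ is an anchor, then the search succeeds and every possible result $B$ has $P_B=P_{A_t}$.

The search succeeds because $W'=W$ is a valid choice. Let $B=W'\Pi_t$ be any valid choice. Since $B$ and $A_t$ are anchors and $W,W'\in\mathcal W_Z$, both $WB^+$ and $W'A_t^+$ belong to $Z$. The columns of $B^+$ and $A_t^+$ lie in $V_t$, so these matrices equal $A_tB^+$ and $BA_t^+$. Their product is
$$A_tP_BA_t^+\in Z.$$
Write $A_t=\Gamma O$, where $\Gamma$ is invertible and $O$ has orthonormal rows. The product equals $\Gamma(OP_BO^\top)\Gamma^{-1}$, so it is diagonalizable with eigenvalues in $[0,1]$. As an element of $Z$, it is invertible and is not a contraction. It must therefore be $I$.

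Hence $OP_BO^\top=I$, and every row of $O$ lies in the row space of $B$. Both row spaces have dimension $k$, which proves the claim.

**Step 4.** Suppose that $G$ is described by sign conditions on $a$ polynomials of degree at most $b$. We claim that
$$\Pr(\widehat WA_t^+\notin G)=O\big(kp\log(nab)/n\big).$$

We use two classical bounds (see [2, Chs. 4 and 8]).

- A family of $q$ real polynomials of degree at most $b$ in $d$ variables has at most $(C_1bq)^d$ sign patterns, with $C_1$ absolute.
- Let a class of sets have growth function $\Lambda$, and draw $n'\ge8/\eta$ i.i.d. points. The probability that some set of mass above $\eta$ misses all the points is at most $2\Lambda(2n')2^{-\eta n'/2}$.

Apply these to the sets $\{A:W'A^+\notin G\}$, indexed by $W'\in\mathbb R^{k\times p}$. The first bound gives $\Lambda(q)\le(C_1abq)^{kp}$. The set indexed by $\widehat W$ misses $A_2,\dots,A_n$ and is independent of $A_t$. Integrating the second bound over $\eta$, with $n'=n-1$, proves the claim.

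A finite $G$ is the zero set of $Y\mapsto\prod_{\gamma\in G}\|Y-\gamma\|_F^2$, so in that case $ab=2|G|$.

**Step 5 (part (a)).** Suppose that $A_t$ is an anchor and $\gamma=\widehat WA_t^+\in G$. By Step 3, $\widehat WP_B=\widehat WA_t^+A_t=\gamma A_t$. On $V_t$ the output is therefore $g(\gamma W\mathbf x)$. This equals $f(\mathbf x)$ almost surely, since $W\mathbf x$ has a density on $\mathbb R^k$. Adding the failure probabilities in Steps 2 and 4 proves (a).

**Step 6 (part (b)).** Change latent coordinates so that the contraction $\gamma\in G$ is diagonal. Padding with zeros reduces the claim to $p=2k$. Set
$$W=(I,\ 0),\qquad W'=\big(\gamma,\ (I-\gamma^2)^{1/2}\big).$$
Both matrices have orthonormal rows, and $WW'^\top=W'W^\top=\gamma$. Their row spaces $U$ and $U'$ differ, since $\gamma\ne I$.

Every domain will be standard Gaussian on its subspace. In the first instance the labeler is $g\circ W$, and the subspace is $\mathbb R^{2k}$ or $U'$ with equal probability. In the second the labeler is $g\circ W'$, and the subspace is $\mathbb R^{2k}$ or $U$ with equal probability.

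We have $W\Pi_{U'}=\gamma W'$ and $W'\Pi_U=\gamma W$, so Assumption 2 holds. Since $\gamma\in G$, in both instances we may take each source predictor to be uniform on $\{g\circ W,\ g\circ W'\}$.

With probability $1/2$ the target subspace is $\mathbb R^{2k}$. On this event the learner's input has the same law in both instances. By the triangle inequality, the two expected risks sum to at least
$$\tfrac12\,\mathbb E_{\mathbf x\sim N(0,I)}\min\{1,\|g(W\mathbf x)-g(W'\mathbf x)\|\}.$$
This is positive by Lemma 2, because $U\neq U'$.

**Step 7 (part (c)).** It suffices to take $p=3k$. Write $\mathbf x=(x_1,x_2,x_3)$ with blocks in $\mathbb R^k$. Draw a diagonal matrix $E$ with independent standard Gaussian diagonal entries, and let $W=(I,I,E)$. There are two equally likely domains:

- In the first, $x_1,x_3$ are independent standard Gaussians and $x_2=-Ex_3$.
- In the second, $x_2,x_3$ are independent standard Gaussians and $x_1=-Ex_3$.

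The rows of $(I,0,0)$ lie in the first subspace, and those of $(0,I,E)$ are orthogonal to it. So the first domain has predictor and label $g(x_1)$. Likewise the second has predictor and label $g(x_2)$.

The source predictors are thus independent of $E$ and of the target. After averaging over $E$, the test point has an a.e. positive density $q_1$ or $q_2$ on $\mathbb R^{3k}$, according to the type of the target. Any rule based on the sources and the test point has average risk at least
$$\tfrac12\int\min\{q_1,q_2\}\,\min\{1,\|g(x_1)-g(x_2)\|\}\,d\mathbf x.$$
This is positive because $g$ is not a.e. constant. For some value of $E$, the risk is at least this average. ∎

## A.3 Proof for Theorem 2

Write $w=w_t$, $\Pi=\Pi_t$, $Q=I-R$ and $M=\Pi R\Pi$. Then $0\preceq M\preceq\Pi$ and $\Pi Q\Pi=\Pi-M$. The loss of a model $v$ is at most $\|v-w\|^2$. The zero model has loss at most $1$, so for the upper bound we may assume $\sigma\sqrt p\le1$.

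**Step 1 (a deterministic bound).** Let $\sigma>0$. Put $\zeta=w-\Pi\theta$ and
$$\xi_i=\|w_i\|^2-\langle w_i,\theta\rangle=\langle w_i,w_i-\Pi_i\theta\rangle.$$
Then $\mathbb E\|\xi\|^2\le n\sigma^2\le\lambda$. Since $Q=\lambda(S+\lambda I)^{-1}$, we have $v_0=\Pi\theta-\Pi Q\eta$ with $\eta=\theta-H\xi/\lambda$. As $v_r=M^rv_0$,
$$w-v_r=(I-M^r)w+M^r\zeta+M^r\Pi Q\eta.$$

For $s\in[0,1]$ we have $(1-s^r)^2\le\min\{1,r(1-s)\}$ and $s^{2r}(1-s)\le1/(2r+1)$. Therefore
$$\|(I-M^r)w\|^2\le\min\{1,r\,w^\top Qw\},\qquad\|M^r\Pi Q^{1/2}\|^2=\|M^r(\Pi-M)M^r\|\le\frac1{2r+1}.$$
Also $H^\top(S+\lambda I)^{-1}H\preceq I$, so $\|Q^{1/2}\eta\|\le1+\|\xi\|/\sqrt\lambda$. Hence
$$\|w-v_r\|\le\min\{1,r\,w^\top Qw\}^{1/2}+\|\zeta\|+\frac{1+\|\xi\|/\sqrt\lambda}{\sqrt{2r+1}}.\tag{5}$$

**Step 2 (exchangeability).** Let $\ell=w^\top(S+\lambda I)^{-1}w$ and $S'=S+ww^\top$. The Sherman–Morrison formula gives $\ell/(1+\ell)=w^\top(S'+\lambda I)^{-1}w$. By exchangeability,
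$$\mathbb E\frac{\ell}{1+\ell}=\frac{\mathbb E\operatorname{tr}\big(S'(S'+\lambda I)^{-1}\big)}{n+1}\le\frac p{n+1}.$$
Since $w^\top Qw=\lambda\ell$ and $\min\{1,r\lambda\ell\}\le(1+r\lambda)\ell/(1+\ell)$, squaring (5) gives
$$\mathbb E\|w-v_r\|^2\le3\Big(\frac p{n+1}+r\sigma^2p+\sigma^2+\frac4{2r+1}\Big)\le\frac{3p}n+15\sigma\sqrt p.$$
The last inequality uses $1\le r\sigma\sqrt p\le2$.

**Step 3 (exact sources).** If $\sigma=0$, then $R$ is the projection onto $\operatorname{span}(w_1,\dots,w_n)$ and $v_0=\Pi R\theta$. The argument for (5) applies with $\eta=\theta$ and without the terms in $\xi$ and $\zeta$. The iterates converge, because $0\preceq M\preceq I$. Their limit is within distance $1$ of $w$, and it equals $w$ whenever $Qw=0$. By Lemma 1, $\Pr(Qw\ne0)\le p/(n+1)$.

**Step 4 (a family of hard instances).** Write $\mathbb R^p=\mathbb Re_0\oplus\mathbb R^q$ with $q=p-1\ge2$, and fix $\rho\in(0,1]$. For unit vectors $a\ne b$ in $\mathbb R^q$, put
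$$u(a)=\frac{e_0+\rho a}3,\qquad\theta(b)=\frac{(1+\rho^2)e_0-\rho b}3.$$
Both have norm below $1$. In the instance with labeler $\theta(b)$, the domain indexed by $a$ has model $w=u(a)$ and two orthonormal inputs
$$\mathbf x_1=\frac{u(a)+u(b)}{\|u(a)+u(b)\|},\qquad\mathbf x_2=\kappa\,\frac{a-b}{\|a-b\|},$$
where $\kappa$ is an independent uniform sign. Their span $V$ contains $w$. Direct calculation gives
$$\langle w-\theta(b),a-b\rangle=0,\qquad\langle w-\theta(b),u(a)+u(b)\rangle=\tfrac29\rho^2\langle a,b\rangle.$$
Since $\|u(a)+u(b)\|\ge2/3$, we obtain
$$\|w-\Pi_V\theta(b)\|\le\tfrac13\rho^2|\langle a,b\rangle|,\qquad\langle w,\mathbf x_2\rangle=\tfrac16\kappa\rho\|a-b\|.\tag{6}$$
The swap $(a,b,\kappa)\mapsto(b,a,-\kappa)$ fixes both inputs and reverses the sign of $\langle w,\mathbf x_2\rangle$.

**Step 5 (the term $\sigma\sqrt p$).** For $\sigma>0$, take $\rho^2=\min\{1,3\sigma\sqrt q\}$. Draw $b$ and all domain indices independently and uniformly from the unit sphere. Since $\mathbb E_a\langle a,b\rangle^2=1/q$, Assumption 4 holds for every $b$ by (6).

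The source models $u(a_i)$ are independent of $(a_t,b,\kappa_t)$. Swapping these three variables therefore preserves both the joint law and the learner's input. The best prediction at $\mathbf x_2$ is $0$, and the average loss is at least
$$\tfrac12\cdot\tfrac{\rho^2}{36}\,\mathbb E\|a_t-b\|^2=\tfrac{\rho^2}{36}.$$

**Step 6 (the term $p/n$).** Take $\rho=1$ and $\pi=\min\{1,(q-1)/(2n)\}$. Draw $b$ uniformly from the standard basis of $\mathbb R^q$. With probability $\pi$, a domain has its index $a$ uniform among the other $q-1$ basis vectors. Otherwise its inputs and model are zero. By (6), Assumption 4 holds with $\sigma=0$.

Consider the event that the target is nonzero and $a_t$ is not the index of any source. Its probability is $\pi(1-\pi/(q-1))^n\ge\pi/2$. On this event neither $a_t$ nor $b$ occurs among the source indices. The swap therefore preserves the event, the probability of each outcome and the learner's input. The average loss is at least $\pi/72$.

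The larger of the bounds in Steps 5 and 6 gives the left side of (2).

**Step 7 (access to source inputs).** Set $z_1=0$ and $z_{i+1}=(I-\Pi_i)z_i+w_i$. By orthogonality,
$$\|z_{i+1}-\theta\|^2=\|z_i-\theta\|^2-\|\Pi_i(z_i-\theta)\|^2+\|w_i-\Pi_i\theta\|^2.$$
Sum over $i\le n$ and take expectations. The vector $z_i$ is independent of $\Pi_i$ and of $\Pi_t$, which have the same law. By convexity, $\bar z=\frac1n\sum_{i\le n}z_i$ satisfies $\mathbb E\|\Pi_t(\bar z-\theta)\|^2\le1/n+\sigma^2$. Hence $\mathbb E\|\Pi_t\bar z-w_t\|^2\le2/n+4\sigma^2$. ∎

## A.4 Proof for Theorem 3

Write $P_j=\Pi_{U_j}$ and $\delta=\Delta_n+4\epsilon$, and let the source $*$ attain $\Delta_n$. For every domain $j$, the assumptions give $\|h^j-f\circ P_j\|\le\epsilon$ on $\mathbb B$. They also give $\|f\circ P_t-f\|\le2\epsilon$ on $V_t\cap\mathbb B$. Every source has error at most $1+\epsilon\le2$ on $\mathbb B$, so we may assume $\delta\le1$.

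**Step 1.** We claim that $s(*)\le\delta$. Since $U_t\subseteq V_t$, we have $\alpha_*\le\Delta_n$. For $z\in U_j\cap\mathbb B$, consider the sequence
$$h^*(z),\quad f(P_*z),\quad f(P_tz)=f(P_t\Pi_tz),\quad f(\Pi_tz),\quad f(z),\quad h^j(z).$$
Consecutive terms differ by at most $\epsilon$, $\Delta_n$, $2\epsilon$, $\alpha_j$ and $\epsilon$, which proves the claim. The first three comparisons hold for all $z\in\mathbb B$, so also $\|h^*-f\|\le\delta$ on $V_t\cap\mathbb B$.

**Step 2.** Put $h=h^*$, $h'=h^{\hat\imath}$, $P=P_*$ and $P'=P_{\hat\imath}$. Both sources have score at most $\delta$, so $\|h-h'\|\le2\delta$ on $(U_*\cup U_{\hat\imath})\cap\mathbb B$. For every $\mathbf x\in\mathbb B$ it follows that
$$\|h(\mathbf x)-h'(P\mathbf x)\|\le2\delta,\qquad\|h'(\mathbf x)-h(P'\mathbf x)\|\le2\delta.$$
Alternating these two inequalities gives, for every $r\ge1$,
$$\|h(\mathbf x)-h((P'P)^r\mathbf x)\|\le4r\delta,\qquad\|h'(\mathbf x)-h((P'P)^rP'\mathbf x)\|\le(4r+2)\delta.$$

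**Step 3.** Let $M=P'PP'$ and $Y=(P'P)^r(I-P')$. Then $YY^\top=M^{2r-1}(I-M)$, so $\|Y\|\le1/\sqrt{2r}$. Moreover, $\|h(y)-h(y')\|\le\|y-y'\|+2\epsilon$ for $y,y'\in\mathbb B$. Combining these bounds with Steps 1 and 2,
$$\sup_{V_t\cap\mathbb B}\|h'-f\|\le(8r+3)\delta+2\epsilon+\frac1{\sqrt{2r}}.$$
Take $r=\lceil\delta^{-2/3}\rceil$, or let $r\to\infty$ if $\delta=0$. The right side is then at most $21\delta^{1/3}$.

**Step 4.** Under Assumption 1, the projections $P_t,P_1,P_2,\dots$ are i.i.d. in a compact metric space. Almost surely $P_t$ lies in the support of their common law, so every neighborhood of it contains some $P_i$ [6]. Hence $\Delta_n\to0$ almost surely. ∎
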